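# Difference-in-Differences with an Unknown Effective Treatment: Identifying the Effects of Paths Not Taken

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-in-differences with a continuous, time-varying dose when units may select their treatment paths on their own gains. Effects are linear in an $r$-dimensional effective treatment, with unit-specific coefficients that are constant over time. The effective treatment is an unknown analytic function of the whole treatment history. We show that $n$ consecutive treated periods identify the effect of every counterfactual history of length at most $n-2r+1$, and that this horizon is exact. If untreated trends are independent of paths and gains, the distribution of these effects and the true effective treatment are also identified. Under overlap, this extends to generic nonseparable responses that need not be analytic. We construct uniformly valid confidence intervals and show that the minimax error over a bounded analytic class is $\exp\{-\Theta((\log N)^{1/(2r+1)})\}$.

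## 1 Introduction

Difference-in-differences (DiD) is often applied to treatments that rise and fall over time, such as taxes, transfers, and pollution. Parallel trends then identifies the average effect of each treatment path for the units that took it. It does not identify what another path would have done to those units. Comparisons across paths do not help, because units on different paths may have different gains (cf. Callaway, Goodman-Bacon and Sant'Anna, 2021; de Chaisemartin and D'Haultfœuille, 2025).

Yanagi (2023), building on Manski (2013), summarizes the path by a low-dimensional *effective treatment*. The *true* effective treatment is the coarsest summary that determines the potential outcomes. That paper regards it as the ideal basis for DiD. Since it is unknown, the paper works instead with user-chosen summaries that may be wrong. This leaves two questions. Can the true effective treatment be recovered from the data? And can paths not taken be evaluated without knowing it in advance?

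We answer both questions positively for continuous doses and effects that are stable in calendar time. In our first model, the effect of a history $h$ on unit $i$ is $\beta_i^\top E(h)$. The coefficient $\beta_i\in\mathbb R^r$ may depend on the unit's path in any way. The map $E$ is unknown and analytic. It need not be additive over lags, have finite or fading memory, or follow a state equation.

We obtain three sets of results.

1. Under parallel trends, a spell of $n$ treated periods identifies the effect of every history of length at most $n-2r+1$, conditional on the path actually taken. The horizon cannot be extended. With known $E$ it would be $n-r+1$, so ignorance of the effective treatment costs exactly $r$ periods.
2. Under a distributional form of parallel trends, the joint law of these effects is identified, and hence so is the true effective treatment. With overlap, linearity and analyticity can both be dropped. In particular, $2r+2$ treated periods identify a generic nonseparable dynamic model with $r$-dimensional heterogeneity.
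3. In the first model, counterfactual effects can be estimated uniformly over a bounded analytic class, although no two movers share a path and selection need not be smooth. We determine the minimax rate up to the constant in its exponent.

The main idea is that a late start is the same as an early start with a first dose of zero. What is learned about alternative last doses therefore carries over, by continuity, to alternative doses one period earlier. Repeating this step reaches histories that differ from the observed one from the beginning.

&nbsp;

The closest study is de Chaisemartin and D'Haultfœuille (2025), who evaluate counterfactual paths by assuming a distributed-lag model with time-constant random coefficients. That is our first model with $E$ known and linear. In the random coefficient models of Chamberlain (1992), Arellano and Bonhomme (2012), and Graham and Powell (2012), the regressors are likewise known, at least up to finitely many parameters. Agarwal et al. (2022) use latent factors with effects that are additive across treatment periods.

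Our nonseparable result is related to Evdokimov (2010), who considers a static response that is monotone in a scalar unobservable, and to Freyberger (2018), in whose model several unobservables enter through a linear index. We need neither monotonicity nor an index. As in Evdokimov (2010) and Arellano and Bonhomme (2012), we remove the noise by deconvolution. Work on interference either allows the exposure mapping to be wrong (Sävje, 2024) or uses the assignment design to estimate a parametric one (Park, 2026).

Several of our tools are borrowed. Comparing two rival models by doubling the dimension is standard (Sontag, 2002; Donoho and Elad, 2003). So is combining estimators built for pairs of models (Cai and Low, 2004; Juditsky and Nemirovski, 2020). Sontag's argument uses separate experiments, whereas a panel unit supplies one path and is never reset. Willems et al. (2005) show that one trajectory can suffice for a linear system. To our knowledge, the single-path results for unrestricted nonlinear memory (Lemmas B.2 and B.4 and Theorem 3.3) and the resulting rate are new.

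&nbsp;

Section 2 describes the model. Section 3 gives the identification results, and Section 4 treats estimation and inference. Section 5 shows why the main assumptions are needed. All proofs are in the appendices.

## 2 Setup and Effective Treatment

For units $i=1,\dots,N$ we observe covariates $X_i$, outcomes $Y_{i0},\dots,Y_{iT}$, and a path $\boldsymbol D_i=(D_{i1},\dots,D_{iT})\in[0,1]^T$. Nobody is treated before period 1, and $T$ is fixed. The potential outcome under path $d$ is $Y_{it}(d)$. All outcomes are integrable.

A *history* $h$ is a sequence of at most $T$ doses, and $|h|$ is its length. We write $d^t=(d_1,\dots,d_t)$ for a *prefix* of $d$, and $\|\cdot\|$ for the Euclidean norm.

A map $f$ on histories is *stable* if
$$f(\varnothing)=0\qquad\text{and}\qquad f(0,h)=f(h).$$
By padding histories with leading zeros, we view a stable map as a single function on $[0,1]^T$ that vanishes at the origin. We call it continuous, or analytic, if this function is continuous, or real analytic on a neighborhood of the cube.

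**Assumption 2.1 (Stable effects).** $Y_{it}(d)=Y_{it}(0)+\tau_i(d^t)$, where the random map $\tau_i$ is stable.

This rules out anticipation. It also says that postponing a history postpones its effect. Effects may vary freely with the time since treatment.

**Definition 2.1.** The *true effective treatment* in a population assigns the same value to $h$ and $h'$ if and only if $\tau_i(h)=\tau_i(h')$ almost surely (a.s.) in that population.

For histories of equal length, this is the population version of Definition 2.1 in Yanagi (2023).

**Assumption 2.2 (Effective treatment of dimension $r$).** $\tau_i(h)=\beta_i^\top E(h)$, where $\mathbb E\|\beta_i\|<\infty$ and $E$ is an unknown member of a class $\mathfrak E$ of bounded measurable stable maps into $\mathbb R^r$.

Our main class is $\mathfrak E_r$, the set of *all* analytic stable maps into $\mathbb R^r$. The assumption then says that the individual response functions lie in some $r$-dimensional space of analytic functions. Only an upper bound on the dimension is needed. The joint law of $(\beta_i,\boldsymbol D_i,X_i)$ is unrestricted.

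**Example 1 (The *lag* specification).** Let $E(d^t)$ consist of $r$ unknown analytic functions of $(d_t,\dots,d_{t-L+1})$ that vanish at zero, with doses before period 1 set to zero. The functions may include any interactions among the lags.

**Example 2 (The *stock* specification).** Let $s_0=0$ and $s_t=F(s_{t-1},d_t)$, where $F$ is unknown and analytic with $F(0,0)=0$. If each unit has its own polynomial response of degree $r$ to the stock, then $E(d^t)=(s_t,\dots,s_t^r)^\top$. The stock need not depreciate.

## 3 Identification Analysis

We maintain the parallel trends condition of Yanagi (2023).

**Assumption 3.1 (Parallel trends).** Almost surely, $\mathbb P(\boldsymbol D_i=0\mid X_i)>0$ and, for $t\ge1$,
$$\mathbb E[Y_{it}(0)-Y_{i,t-1}(0)\mid \boldsymbol D_i,X_i]=\mathbb E[Y_{it}(0)-Y_{i,t-1}(0)\mid X_i].$$

Let $m_t(X_i)=\mathbb E[Y_{it}-Y_{i0}\mid \boldsymbol D_i=0,X_i]$ and $R_{it}=Y_{it}-Y_{i0}-m_t(X_i)$. Then
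$$\mathbb E[R_{it}\mid \boldsymbol D_i,X_i]=\mathbb E[\tau_i(\boldsymbol D_i^t)\mid \boldsymbol D_i,X_i].\tag{3.1}$$

### 3.1 Target parameter and its causal interpretation

Fix $n\le T$, and let $G_i$ be the first period in which unit $i$ is treated. The unit is a *mover*, written $M_i=1$, if it is observed to receive nonzero doses in all of the periods $G_i,\dots,G_i+n-1$. Let $Z_i\in[0,1]^n$ collect these doses. We suppose that $\mathbb P(M_i=1)>0$. The start date and all later doses are unrestricted.

For a history $h$, define the average treatment effect for movers by
$$\mathrm{ATEM}(h)=\mathbb E[\tau_i(h)\mid M_i=1].$$
The ATEM of Yanagi (2023) averages the effects of the paths that movers actually took. Here the researcher chooses $h$, and the population does not change with it. Thus $\mathrm{ATEM}(h)-\mathrm{ATEM}(h')$ is a causal comparison of two policies. The histories may contain zeros, so on–off policies are included.

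We fix the law of $(\boldsymbol D_i,X_i)$. A quantity is *identified* if any two models that satisfy the stated assumptions and generate the same law of the data give it the same value.

### 3.2 Identification of counterfactual effects

**Assumption 3.2 (Continuous doses).** Given $M_i=1$, $Z_i$ has a Lebesgue density.

The next theorem is our main result.

**Theorem 3.1.** Suppose that Assumptions 2.1, 2.2, 3.1, and 3.2 hold with $\mathfrak E=\mathfrak E_r$.

(i) If $|h|\le n-2r+1$, then $\mathbb E[\tau_i(h)\mid \boldsymbol D_i,X_i]$ is identified a.s. on $\{M_i=1\}$. In particular, $\mathrm{ATEM}(h)$ is identified.

(ii) Let $n=T$. If the first dose of $h$ is nonzero and $|h|>n-2r+1$, then $\mathrm{ATEM}(h)$ is not identified.

Result (i) holds for every $E$ and every selection rule. It needs no rank, completeness, or genericity condition on either. Result (ii) shows that it is sharp for every history.

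For intuition, let $r=1$ and suppose that the denominators below are nonzero. For units on path $d$, the ratio of the first two effects in (3.1) is $E(d_1,d_2)/E(d_1)$, from which selection has canceled. Comparing $d_2=x$ with $d_2=x'$ gives $E(d_1,x)/E(d_1,x')$. As $d_1\to0$, stability turns this into $E(x)/E(x')$, which compares two different *first* doses.

For general $r$, take two rival specifications $E,E'$ and stack them as $\psi=(E^\top,E'^\top)^\top$. Suppose that there are weights with
$$\psi(h)=\sum_{t=1}^T w_t(\boldsymbol D_i)\,\psi(\boldsymbol D_i^t).\tag{3.2}$$
Then $\sum_t w_t(\boldsymbol D_i)R_{it}$ is doubly robust: it has the same conditional mean as $\tau_i(h)$ if either specification is correct. Lemma B.1 shows that identification is equivalent to the existence of such weights for every pair. Lemma B.2 shows that they exist for every analytic pair and almost every spell.

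**Remark 1 (The cost of not knowing $E$).** If $E$ is known, the same proofs with $\psi=E$ give the horizon $n-r+1$, which is again sharp in the worst case.

**Remark 2 (Finite memory).** In Example 1, a spell of $L+2r-1$ periods identifies the effects of histories of all lengths. For a static treatment, $2r$ periods identify the entire dose–response function conditional on the path taken.

### 3.3 Identification of the true effective treatment

Definition 2.1 concerns individual effects, which can cancel in conditional means. We therefore strengthen parallel trends. Let $V_i=(Y_{it}(0)-Y_{i0}(0))_{t=1}^T$.

**Assumption 3.3 (Independent trends).** Given $X_i$, $V_i$ is independent of $(\tau_i,\boldsymbol D_i)$, and its characteristic function is nonzero on a dense set.

Serial dependence in $V_i$ is unrestricted. The independence holds in the fixed effects model that Yanagi (2023, Section 3.2) uses to motivate parallel trends, if gains are determined by the fixed effect.

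**Theorem 3.2.** Under the assumptions of Theorem 3.1 and Assumption 3.3, the joint law of
$$\big(\boldsymbol D_i,\;X_i,\;\{\tau_i(h):|h|\le n-2r+1\}\big)$$
among movers is identified. Hence their true effective treatment is identified on these histories.

So far, gains may determine paths completely. If instead every type of unit can take every spell, Assumption 2.2 can be dropped. Regard $\tau_i$, restricted to histories of length at most $n$, as a function on $[0,1]^n$.

**Assumption 3.4 (Overlap).** Given $M_i=1$, $Z_i$ has an almost everywhere positive density on $[0,1]^n$. There is an unknown compact set $\mathcal A\subset C([0,1]^n)$ that, for almost every $z$, is the support of $\tau_i$ given $M_i=1$ and $Z_i=z$.

Call a spell $z$ *revealing* if the map $f\mapsto(f(z^1),\dots,f(z^{n-1}))$ is injective on $\mathcal A$. That is, different types would respond differently at some point in the first $n-1$ periods.

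**Theorem 3.3.** Suppose that Assumptions 2.1, 3.1, 3.3, and 3.4 hold and that almost every spell is revealing. Then every model that satisfies these four assumptions and generates the same law of the data has the same joint law of
$$\big(\boldsymbol D_i,\;X_i,\;\{\tau_i(h):|h|\le n\}\big)$$
among movers, and hence the same true effective treatment on these histories.

The rival model need not have revealing spells or finite-dimensional heterogeneity. Assumption 3.4 restricts only the support of the types, so their distribution may still vary arbitrarily with the spell.

**Remark 3 (Nonseparable heterogeneity).** Let $\tau_i(h)=g(h,\alpha_i)$, where $\alpha_i$ lies in a compact subset of $\mathbb R^r$ and the unknown $g$ is continuous, stable, and uniformly Lipschitz in $\alpha$. Appendix C shows that, if $n\ge2r+2$, almost every spell is revealing for generic $g$.

## 4 Estimation and Statistical Inference

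We return to Assumption 2.2 and fix $h$. Let $B\ge2$ be a known constant and $\varepsilon_N\to0$ a tuning sequence.

**Assumption 4.1 (Sampling and first step).**

(i) Units are independent and identically distributed, $\mathbb P(M_i=1)\ge1/B$, and $\|\beta_i\|\le B$.

(ii) With $m=(m_1,\dots,m_T)^\top$, we have $\mathbb E[e^{a^\top(V_i-m(X_i))}\mid \boldsymbol D_i,X_i]\le e^{B^2\|a\|^2/2}$ for all $a$.

(iii) All coordinates of all members of $\mathfrak E$ are bounded by one. A finite set $\mathfrak N_N\subset\mathfrak E$ approximates each member uniformly within $\varepsilon_N$ in every coordinate, and $1+\log|\mathfrak N_N|=o(N\varepsilon_N^2)$.

(iv) An estimator $\widehat m$ satisfies $N^{-1}\sum_i\|\widehat m(X_i)-m(X_i)\|^2\le\varepsilon_N^2$ with probability tending to one.

### 4.1 Estimation procedure

For a pair $(E,E')$ stacked as $\psi$, let $\Psi(z)$ be the $2r\times n$ matrix with columns $\psi(z^t)$. We regularize (3.2) by
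$$q(z)^2=\min_w\big\{\|\psi(h)-\Psi(z)w\|^2+\varepsilon^2\|w\|^2\big\}.\tag{4.1}$$
The minimizer is $w(z)=(\Psi(z)^\top\Psi(z)+\varepsilon^2I)^{-1}\Psi(z)^\top\psi(h)$. Both $q$ and $w$ are symmetric in the pair. Write $\mathbb E_M$ for the sample mean over movers.

**Procedure 4.1 (Pairwise doubly robust interval).**

1. For each mover, form the vector $\widehat R_i$ with entries $Y_{it}-Y_{i0}-\widehat m_t(X_i)$ for $t=G_i,\dots,G_i+n-1$.
2. For each $(E,E')\in\mathfrak N_N^2$, set $\varepsilon=\varepsilon_N$ and compute
$$\widehat\theta(E,E')=\mathbb E_M[w(Z_i)^\top\widehat R_i],\qquad \widehat\rho(E,E')=4B\sqrt{rn}\,\big(\mathbb E_M[q(Z_i)^2]^{1/2}+\varepsilon_N\big).$$
3. Report
$$\widehat{\mathrm{CI}}=\Big[\min_E\max_{E'}(\widehat\theta-\widehat\rho),\ \ \max_E\min_{E'}(\widehat\theta+\widehat\rho)\Big],$$
and estimate $\mathrm{ATEM}(h)$ by the average of the two endpoints.

Define $\Delta(\varepsilon)=\sup_{E,E'\in\mathfrak E}\mathbb E[q(Z_i)^2\mid M_i=1]^{1/2}$.

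**Theorem 4.1.** Suppose that Assumptions 2.1, 2.2, 3.1, and 4.1 hold. With probability tending to one, $\widehat{\mathrm{CI}}$ contains $\mathrm{ATEM}(h)$ and has length at most $C\{\Delta(\varepsilon_N)+\varepsilon_N\}$, where $C$ depends only on $(B,r,n)$. The convergence is uniform over models for which Assumption 4.1(iv) holds uniformly.

The theorem does not require identification, so the interval is also valid for discrete doses.

### 4.2 Rates of convergence

Let $\mathfrak E_r^{\mathrm{hol}}$ consist of the members of $\mathfrak E_r$ whose coordinates extend holomorphically, with modulus at most one, to $\{d\in\mathbb C^T:\max_t|d_t|<4\}$. Let $\mathfrak E_r^{K,L}$ consist of those whose coordinates are polynomials of degree at most $K$ in the last $L$ doses, bounded by one on the cube.

**Theorem 4.2.** Maintain the assumptions of Theorem 4.1, and suppose that $Z_i$ has a density bounded by $B$ among movers. The positive constants $c,C$ below do not depend on $N$ or on the model.

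(i) Let $\mathfrak E=\mathfrak E_r^{\mathrm{hol}}$, $|h|\le n-2r+1$, and $\varepsilon_N=N^{-a}$ with $0<a<1/2$. Then a set $\mathfrak N_N$ as in Assumption 4.1(iii) exists, and the length bound in Theorem 4.1 is at most
$$C\exp\{-c(\log N)^{1/(2r+1)}\}.$$

(ii) Let $\mathfrak E=\mathfrak E_r^{\mathrm{hol}}$, and let $h$ contain a nonzero dose. For all large $N$ and every estimator, there is a model with known $m$ under which the error is at least
$$\exp\{-C(\log N)^{1/(2r+1)}\}$$
with probability at least $1/3$.

(iii) Let $\mathfrak E=\mathfrak E_r^{K,L}$, $n\ge(2r+3)KL$, and $\varepsilon_N=\log N/\sqrt N$. Then a set $\mathfrak N_N$ as in Assumption 4.1(iii) exists, and for every $h$ the length bound is at most $C\log N/\sqrt N$.

Results (i) and (ii) give the minimax rate. It is faster than every power of $1/\log N$ and slower than every power of $1/N$. In the least favorable models, an early dose near one particular level almost eliminates all later responses. Much of this difficulty is present even when $E$ is known: the same proofs then give the worst-case exponent $1/(r+1)$.

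Result (iii) shows that a nearly parametric rate is possible in a smaller class. Treating all monomials as known regressors would require $\binom{K+L}{K}-1$ periods, which is exponential in $K$ when $K=L$.

**Remark 4 (Computation).** Procedure 4.1 searches over a large finite set. We make no claim of computational efficiency.

## 5 Scope of the Identifying Assumptions

Theorem 3.1 fails if any of the following conditions is removed.

**A bound on the dimension.** By Theorem 3.1(ii), if $n=T<2r$, the average effect of no nonzero history is identified. Analyticity alone therefore gives nothing.

**Stability.** Let $E(d^t)=d_t(1,d_1)^\top$, which is analytic but not stable. Let $\beta_i=\gamma_i(D_{i1},-1)^\top$ for any bounded $\gamma_i$. Every realized effect is zero, whereas the effect of the one-period history $x$ is $\gamma_ix(D_{i1}-x)$. Identification fails for every $T$, even with $E$ known.

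**Analyticity.** Let $E$ be a smooth bump function of the current dose. The data say nothing about the coefficient of a unit whose doses all miss the bump.

**Continuous doses.** In the stability example, replace $d_1$ and $D_{i1}$ by the first nonzero dose. The map is now stable, and on a finite dose set it agrees with a polynomial. Identification again fails for every $T$ if movers start at two or more different doses.

**Remark 5 (Discrete treatments).** Lemma B.1 still gives the exact criterion for discrete doses. Suppose that two rival specifications are finite-valued, such as the *once* and *number* specifications of Yanagi (2023), and code them by indicators of their nonzero values. Form the bipartite graph that joins the two values taken at $\boldsymbol D_i^t$, for each $t=0,\dots,T$. Two responses agree along the path exactly when they define a function that is constant on each component of this graph. Hence (3.2) holds exactly when the two values taken at $h$ are connected.

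## Appendix A: Proofs

For a history $u$ with $|u|\le t$, let $\mathcal T_t(u)$ be the set of histories of length at most $t$ that are prefixes or extensions of $u$. We repeatedly use the following fact: if $|u|<t$, then
$$h\in\mathcal T_{t-1}(u)\quad\Longrightarrow\quad(0,h)\in\mathcal T_t(0,u).\tag{A.1}$$
A stable map takes the same value at $h$ and $(0,h)$.

### A.1 Proof of Theorem 3.1

**Result (i).** Stack any $E,E'\in\mathfrak E_r$ as $\psi$. For a mover, stability gives $\psi(\boldsymbol D_i^{G_i+t-1})=\psi(Z_i^t)$ for $t\le n$. By Lemma B.2 with $p=2r$ and Assumption 3.2, $\psi(h)$ lies a.s. in the span of these vectors. Lemma B.1 gives the result.

**Result (ii).** Let $\ell=|h|$ and $\nu(x)=(x,x^2,\dots,x^{2r})^\top$. Set $\psi(d^t)=\nu(d_{t-\ell+1})$ for $t\ge\ell$, and $\psi(d^t)=0$ otherwise. Both halves of $\psi$ belong to $\mathfrak E_r$.

The polynomial $x\prod_{s\le T-\ell+1}(x-D_{is})$ has no constant term and has degree at most $2r$. It therefore equals $b^\top\nu(x)$ for some $b$. This $b$ is orthogonal to every $\psi(\boldsymbol D_i^t)$. Among movers, $b^\top\psi(h)=b^\top\nu(h_1)\ne0$ a.s., because $h_1\neq0$ and no dose equals $h_1$ with positive probability. Thus (3.2) fails, and Lemma B.1 applies. ∎

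### A.2 Proof of Theorem 3.2

Given $(\boldsymbol D_i,X_i)$, the characteristic function of $(Y_{it}-Y_{i0})_t$ is the product of those of $V_i$ and $(\tau_i(\boldsymbol D_i^t))_t$. The first factor is identified from the never-treated units and is nonzero on a dense set. By division and continuity,
$$\text{the joint law of }\big(\boldsymbol D_i,X_i,(\tau_i(\boldsymbol D_i^t))_{t\le T}\big)\text{ is identified.}\tag{A.2}$$
This step does not use Assumption 2.2.

Take two observationally equivalent models, with maps $E$ and $E'$. By Lemma B.2, for almost every mover's path, weights satisfying (3.2) exist for all $|h|\le n-2r+1$ at once. In both models $\tau_i(h)=\sum_tw_t(\boldsymbol D_i)\tau_i(\boldsymbol D_i^t)$ with the same minimum-norm weights. The two joint laws are thus images of the law in (A.2) under the same measurable map. ∎

### A.3 Proof of Theorem 3.3

Let $\mathcal A'$ be the support in the rival model. Say that $u$ is *matched* if every $f'\in\mathcal A'$ agrees on $\mathcal T_n(u)$ with some $f\in\mathcal A$.

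The matched histories of a given length form a closed set. Indeed, suppose that $u_k\to u$ and that $f_k\in\mathcal A$ agrees with $f'$ on $\mathcal T_n(u_k)$. A subsequence of $f_k$ converges uniformly to some $f\in\mathcal A$, and by continuity $f=f'$ on $\mathcal T_n(u)$.

We show by downward induction on $|u|$ that every $u$ is matched. By (A.2), for almost every $z$ the two models give the same conditional law of $(\tau_i(z^t))_{t\le n}$. Its support is the image of $\mathcal A$, and also of $\mathcal A'$, under evaluation at these prefixes. Hence almost every $z$ of length $n$ is matched, and by closedness every such $z$ is.

Suppose that all histories of length $j+1\le n$ are matched. By Fubini's theorem, almost every $u$ of length $j$ has the property that almost all of its extensions $z\in[0,1]^n$ are revealing. Fix such a $u$ and any $f'\in\mathcal A'$. Since $(0,u)$ is matched, (A.1) gives $f\in\mathcal A$ with $f=f'$ on $\mathcal T_{n-1}(u)$.

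Let $z$ be a revealing extension of $u$. Since $z$ is matched, some $f_z\in\mathcal A$ agrees with $f'$ on all $n$ prefixes of $z$. Then $f_z$ and $f$ agree on the first $n-1$ prefixes, so $f_z=f$. It follows that $f(z)=f'(z)$. Such $z$ are dense among the extensions of $u$, so $f=f'$ on $\mathcal T_n(u)$. Closedness completes the induction.

Taking $u=\varnothing$ gives $\mathcal A'\subset\mathcal A$. The continuous map $(z,f)\mapsto(z,f(z^1),\dots,f(z^{n-1}))$ is injective when $f\in\mathcal A$ and $z$ lies in a full-measure Borel set of revealing spells. It therefore has a Borel inverse. In both models, $\tau_i$ is this same function of $Z_i$ and the realized effects, and the conclusion follows from (A.2). ∎

### A.4 Proof of Theorem 4.1

Write $\theta=\mathrm{ATEM}(h)$, $\varepsilon=\varepsilon_N$, and $\widehat q=\mathbb E_M[q^2]^{1/2}$. Let $E_0\in\mathfrak N_N$ approximate the true map, and consider any pair $(E_0,E')$. By (4.1), $\varepsilon\|w\|\le q$ and $\|\psi(h)-\Psi w\|\le q$. With probability tending to one, the number $N_1$ of movers is at least $N/(2B)$. We split $\widehat\theta(E_0,E')-\theta$ into four terms.

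*Approximation.* For each mover,
$$\Big|\sum_tw_t\tau_i(Z_i^t)-\tau_i(h)\Big|\le Bq+B\sqrt r\,\varepsilon(1+\sqrt n\|w\|)\le B(1+\sqrt{rn})(q+\varepsilon).$$

*Sampling of effects.* By Hoeffding's inequality, $|\mathbb E_M[\tau_i(h)]-\theta|\le\varepsilon$ with probability tending to one.

*Noise.* Condition on all paths and covariates. By Assumption 4.1(ii), the weighted mean of the errors $V_{it}-m_t(X_i)$ is at most $\varepsilon\,\mathbb E_M[\|w\|^2]^{1/2}\le\widehat q$ in absolute value. This holds for all pairs, except with probability at most $2|\mathfrak N_N|^2e^{-N_1\varepsilon^2/(2B^2)}\to0$.

*First step.* By the Cauchy–Schwarz inequality and Assumption 4.1(iv), replacing $m$ by $\widehat m$ contributes at most $\sqrt{2B}\,\widehat q$.

Summing gives $|\widehat\theta(E_0,E')-\theta|\le\widehat\rho(E_0,E')$ for all $E'$. Choosing $E=E_0$ shows that the lower endpoint is at most $\theta$. Choosing $E'=E_0$ and using symmetry shows that it is at least $\theta-2\max\widehat\rho$. The upper endpoint is handled in the same way.

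Finally, $0\le q^2\le\|\psi(h)\|^2\le2r$. Bernstein's inequality and a union bound give $\max\widehat q^{\,2}\le2\Delta(\varepsilon)^2+\varepsilon^2$, except with probability at most $|\mathfrak N_N|^2e^{-cN_1\varepsilon^2/r}\to0$. ∎

### A.5 Proof of Theorem 4.2

Let $p=2r$.

**Result (i).** Truncating Taylor series at degree $O(\log(1/\varepsilon))$ and rounding the coefficients shows that $\mathfrak E_r^{\mathrm{hol}}$ has an $\varepsilon$-net of log-cardinality $O(\log^{T+1}(1/\varepsilon))$. Lemma B.4, the bounded density, and $q^2\le p$ give, for all $\lambda\ge1$,
$$\Delta(\varepsilon)\le C\big(e^{-\lambda/12}+\varepsilon e^{C\lambda^{p+1}}\big).$$
Choose $\lambda$ so that $C\lambda^{p+1}=\frac12\log(1/\varepsilon)$.

**Result (ii).** Fix $\delta\in[1/2,3/4]$ different from every dose in $h$, and write $x_s=1-d_s/\delta$. Let $\lambda$ be a large even integer. For a nonempty history $d=(d_1,\dots,d_t)$, define
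$$g_1(d)=e_1(d)=\Big(\sum_sd_s\Big)\prod_sx_s^\lambda.$$
For $j=2,\dots,p$, define recursively in $j$ and $t$
$$e_j(d)=x_1^{\lambda^j}g_j(d_2,\dots,d_t),\qquad g_j(d)=d_1x_1^{-\lambda^{j-1}}e_{j-1}(d)+e_j(d),\tag{A.3}$$
with $g_j(\varnothing)=0$ for all $j$.

Each $g_j$ is a polynomial, because $x_1^{\lambda^{j-1}}$ divides $e_{j-1}$. Setting $d_1=0$, so that $x_1=1$, shows that each $g_j$ is stable. On the complex polydisc $|x_s|\le9$, so unrolling (A.3) gives $|g_j|\le e^{C_1\lambda^j}$ with $C_1$ depending only on $(T,r)$. Put $\psi_j=e^{-C_1\lambda^j}g_j$. Both halves of $\psi$ lie in $\mathfrak E_r^{\mathrm{hol}}$.

Let $\Omega=\{d:|x_1|\le e^{-A\lambda}\}$ with $A=C_1+2$. On $\Omega$ we have $d_1\ge1/4$, and we define
$$\kappa_j=\prod_{l=1}^{j-1}\big(-x_1^{\lambda^l}/d_1\big),\qquad b_j=\kappa_je^{C_1(\lambda^j-\lambda)}.$$
Then $b_1=1$. For $j\ge2$ we have $|\kappa_j|\le4^pe^{-A\lambda^j}$, so $|b_j|\le e^{-\lambda^2}$ for large $\lambda$. Set $b=0$ outside $\Omega$.

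By (A.3), $\kappa_jg_j=\kappa_je_j-\kappa_{j-1}e_{j-1}$ for $j\ge2$ at every prefix of $d\in\Omega$. The sum telescopes, so for all $t\le T$,
$$|b(d)^\top\psi(d^t)|=e^{-C_1\lambda}|\kappa_pe_p(d^t)|\le e^{-A\lambda^{p+1}+C_1\lambda^p}\le e^{-\lambda^{p+1}}.\tag{A.4}$$
On the other hand, $\psi_1(h)\ge e^{-C_2\lambda}$ for a constant $C_2$ depending on $h$. Hence $b(d)^\top\psi(h)\ge\frac12e^{-C_2\lambda}$ on $\Omega$ for large $\lambda$.

Let each unit be never treated with probability $1/2$, and otherwise have a uniform path on $[0,1]^T$. Take no covariates, $Y_{i0}=0$, and $V_i$ standard normal and independent of the path. The first model uses the first half of $\psi$, with $\beta_i$ equal to the first half of $b(\boldsymbol D_i)$. The second uses the second half of $\psi$, with $\beta_i$ equal to minus the second half of $b(\boldsymbol D_i)$.

Choose the smallest even $\lambda$ with $\lambda^{p+1}\ge\log N$. By (A.4), the Kullback–Leibler divergence between the two samples is at most $T/(2N)$. The set $\Omega$ has measure at least $e^{-A\lambda}$, so the two values of $\mathrm{ATEM}(h)$ differ by at least $\frac12e^{-(A+C_2)\lambda}$. By Pinsker's inequality, any estimator errs by at least half this gap with probability at least $1/2-o(1)$ under one of the models.

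**Result (iii).** The class is bounded and finite-dimensional, so we can take $\log|\mathfrak N_N|=O(\log N)$. We use the inequality of Brudnyi and Ganzburg (1973). For a polynomial $P$ of degree at most $K$ and a set $S\subset[0,1]^L$ of measure $\eta>0$, it states that
$$\sup_{[0,1]^L}|P|\le(4L/\eta)^K\sup_S|P|.$$
In particular, if $P$ has unit $L^2$ norm, the set $\{|P|\le s\}$ has measure at most $4Ls^{1/K}$.

Given a pair with $\psi\ne0$, let $\widetilde\psi$ be an $L^2$-orthonormal basis of the span of its coordinates. By equivalence of norms, $\|\widetilde\psi\|\le C$ on the cube, uniformly over pairs. Let $J=(2r+3)K$, and let $\sigma$ be the minimum over unit vectors $b$ of $\|(b^\top\widetilde\psi(Z_i^{jL}))_{j\le J}\|$. These $J$ evaluations depend on disjoint blocks of doses.

If $\sigma\le s\le1$, some point $b$ in an $s$-net of the unit sphere has $|b^\top\widetilde\psi|\le Cs$ on every block. Hence
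$$\mathbb P(\sigma\le s\mid M_i=1)\le Cs^{-2r}s^{J/K}=Cs^3,$$
and $\mathbb E[\sigma^{-2}\mid M_i=1]\le C$. Weights of norm at most $C/\sigma$ reproduce $\widetilde\psi(h)$, and therefore $\psi(h)$, exactly. Thus $\Delta(\varepsilon)\le C\varepsilon$. ∎

## Appendix B: Lemmas

**Lemma B.1.** Suppose that Assumptions 2.1, 2.2, and 3.1 hold. Then $\mathrm{ATEM}(h)$ is identified if and only if, for every pair $E,E'\in\mathfrak E$, weights satisfying (3.2) exist a.s. on $\{M_i=1\}$. In that case $\mathbb E[\tau_i(h)\mid \boldsymbol D_i,X_i]$ is also identified there.

*Proof.* Suppose that the weights exist. Take two observationally equivalent models with maps $E,E'$, and use the minimum-norm weights, which are measurable. In both models $\tau_i(h)=\sum_tw_t(\boldsymbol D_i)\tau_i(\boldsymbol D_i^t)$ for movers. By (3.1), both conditional means equal $\sum_tw_t(\boldsymbol D_i)\mathbb E[R_{it}\mid \boldsymbol D_i,X_i]$.

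Conversely, suppose that (3.2) fails with positive probability for some pair. Let $b(d)=(b_1(d),b_2(d))$ be the component of $\psi(h)$ orthogonal to all $\psi(d^t)$. Consider the models $(E,\ \beta_i=b_1(\boldsymbol D_i))$ and $(E',\ \beta_i=-b_2(\boldsymbol D_i))$, with $Y_{it}(0)=0$. They generate the same outcomes, and their values of $\mathrm{ATEM}(h)$ differ by $\mathbb E[\|b(\boldsymbol D_i)\|^2\mid M_i=1]>0$. ∎

**Lemma B.2.** Let $\psi$ be an analytic stable map into $\mathbb R^p$, with $p\le n$. For almost every $z\in[0,1]^n$, the span of $\psi(z^1),\dots,\psi(z^n)$ contains $\psi(h)$ for all $h$ with $|h|\le n-p+1$.

*Proof.* Let $k(t)$ be the largest rank of $(\psi(z^1),\dots,\psi(z^t))$ over $z$, with $k(0)=0$. This rank is attained for almost every $z$, because a nonzero analytic minor vanishes only on a null set.

If $k(n)=p$, there is nothing to prove. Otherwise $k(n)\le p-1$, so one of the last $p$ increments of the nondecreasing sequence $k(\cdot)$ is zero. Fix $t\ge n-p+1$ with $k(t)=k(t-1)=k$. Then
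$$\psi(z^t)\in\operatorname{span}\{\psi(z^1),\dots,\psi(z^{t-1})\}\quad\text{for almost every }z.\tag{B.1}$$

We claim that $\psi(\mathcal T_t(u))$ has rank at most $k$ for every $u$ with $|u|\le t$. For $|u|=t$ this is the definition of $k(t)$. Suppose that the claim holds at length $j+1$, and let $|u|=j$. By (A.1) and the claim for $(0,u)$, the space
$$W(u)=\operatorname{span}\psi(\mathcal T_{t-1}(u))$$
has dimension at most $k$.

By (B.1) and Fubini's theorem, for almost every $u$ we have $\psi(u,v)\in W(u)$ for almost every $v\in[0,1]^{t-j}$. Since $W(u)$ is closed, this holds for every $v$. The claim thus holds for almost every $u$. It extends to all $u$, because each $(k+1)$-minor is continuous in $u$ when the lengths and continuations of its histories are held fixed. This completes the induction.

With $u=\varnothing$, the vectors $\psi(h)$ with $|h|\le t$ span a space of dimension at most $k$. For almost every $z$, the vectors $\psi(z^1),\dots,\psi(z^t)$ lie in this space and have rank $k$, so they span it. ∎

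The next lemma is a classical estimate of Cartan type (cf. Nazarov, Sodin and Volberg, 2003).

**Lemma B.3.** Let $f$ be holomorphic with $|f|\le1$ on the polydisc of radius 4 in $\mathbb C^J$, and let $a=\max_{[0,1]^J}|f|$. For $\lambda>0$, the set $\{x\in[0,1]^J:|f(x)|<a^\lambda\}$ has measure at most $6Je^{-\lambda/6}$.

*Proof.* The set is empty if $a=0$, and also if $a=1$ by the maximum principle. Otherwise let $x_0$ attain the maximum. For $x$ on the boundary of the cube, $g(\zeta)=f(x_0+\zeta(x-x_0))$ is holomorphic and bounded by one on $|\zeta|<3$. Factoring out its zeros $\xi$ gives
$$-\log|g(\zeta)|=H(\zeta)+\sum_\xi\mathcal G(\zeta,\xi),\qquad\mathcal G(\zeta,\xi)=\log\left|\frac{9-\bar\xi\zeta}{3(\zeta-\xi)}\right|,$$
where $H\ge0$ is harmonic. At $\zeta=0$ the terms sum to $\log(1/a)$.

Let $s\in[0,1]$. Harnack's inequality gives $H(s)\le3H(0)$, and $\mathcal G(s,\xi)\le3\mathcal G(0,\xi)$ when $|\xi|\ge2$. When $|\xi|<2$ we have $3\mathcal G(0,\xi)\ge1$, so $\mathcal G(s,\xi)\le3\mathcal G(0,\xi)\log(4/|s-\xi|)$.

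Thus $U(s)=\log|g(s)|/\log a$ is bounded by a convex combination of the constant 3 and the functions $3\log(4/|s-\xi|)$. Jensen's inequality gives $\int_0^1e^{U(s)/6}ds\le6$, so $\{U>\lambda\}$ has measure at most $6e^{-\lambda/6}$. Now integrate over rays from $x_0$, along which the radial density is $Js^{J-1}\le J$. ∎

**Lemma B.4.** Let $\psi\in\mathfrak E_p^{\mathrm{hol}}$, with $p\le n$ and $|h|\le n-p+1$. There is a constant $C$, depending only on $T$, such that the following holds for every $\lambda\ge1$. For all $z\in[0,1]^n$ outside a set of measure $Ce^{-\lambda/6}$, some $w$ satisfies
$$\|w\|\le Ce^{C\lambda^{p+1}},\qquad\Big\|\psi(h)-\sum_tw_t\psi(z^t)\Big\|\le Ce^{-\lambda}.$$

*Proof.* For $k$ vectors in $[-1,1]^p$, let $\mu$ be their largest absolute $k\times k$ minor divided by $k!$. Set $\mu=1$ for $k=0$ and $\mu=0$ for $k>p$. Normalized minors of values of $\psi$ satisfy the hypothesis of Lemma B.3.

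Suppose that $\mu(y_1,\dots,y_k)\ge s>0$ and $y\in[-1,1]^p$. Solving for $w$ on the rows of the largest minor, Cramer's rule gives
$$\|w\|\le C/s,\qquad\Big\|y-\sum_lw_ly_l\Big\|\le C\mu(y_1,\dots,y_k,y)/s.\tag{B.2}$$

For $0\le k\le p$, let $a_k$ be the largest value of $\mu$ for $\psi$ evaluated at $k$ prefixes of one path of length $n-p+k$. In particular, $a_0=1$.

*Step 1.* Fix $k<p$ with $a_k>0$, and put $t=n-p+k+1$. Let $b_j$ be the largest value of $\mu$ for $k+1$ vectors from $\psi(\mathcal T_t(u))$, over all $u$ of length $j$. Then $b_0\ge\dots\ge b_t=a_{k+1}$. We show that
$$b_0\le Ca_{k+1}^{\,c}\,a_k^{-4},\tag{B.3}$$
where $c\in(0,1)$ depends only on $T$.

Fix $j<t$. A normalized minor counted in $b_j$ is a function $f(u,v_0,\dots,v_k)$ whose $l$th column is $\psi$ at a prefix, of fixed length, of the path $(u,v_l)\in[0,1]^t$. Apply Lemma B.3 to $f$, and to the minor that attains $a_k$ along each of these $k+1$ paths. For a large constant $\lambda_0\ge2$, a union bound gives a point at which both of the following hold:

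- $|f|\ge(\max|f|)^{\lambda_0}$;
- each path $(u,v_l)$ has $k$ *selected* prefixes, of length at most $t-1$, with $\mu\ge a_k^{\lambda_0}$.

At this point apply (B.2) twice. First, column $l$ and the selected prefixes of path $l$ lie on one path. So column $l$ is within $Cb_ta_k^{-\lambda_0}$ of a combination of their $\psi$-values, with coefficients at most $Ca_k^{-\lambda_0}$.

Second, all selected prefixes lie in $\mathcal T_{t-1}(u)$. By (A.1), any $k+1$ of them have $\mu\le b_{j+1}$. So the $\psi$-value of each is within $Cb_{j+1}a_k^{-\lambda_0}$ of the span of those selected from path 0.

All $k+1$ columns are therefore within $Cb_{j+1}a_k^{-2\lambda_0}$ of one $k$-dimensional space. Hence $|f|\le Cb_{j+1}a_k^{-2\lambda_0}$ at this point, and
$$b_j\le Cb_{j+1}^{1/\lambda_0}a_k^{-2}.$$
Iterating gives (B.3) with $c=\lambda_0^{-T}$.

*Step 2.* Let $A=6/c$. Let $k$ be the smallest index in $\{0,\dots,p-1\}$ with $a_{k+1}<\exp\{-(A\lambda)^{k+1}\}$, and let $k=p$ if there is none. In either case $a_k\ge\exp\{-(A\lambda)^k\}$.

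By Lemma B.3, every $z$ outside a set of measure $6ne^{-\lambda/6}$ has $k$ prefixes, of length at most $n-p+k$, with $\mu\ge a_k^\lambda$. Apply (B.2) to them with $y=\psi(h)$. The weights have norm at most $C\exp(A^p\lambda^{p+1})$.

If $k=p$, the residual is zero. Otherwise $|h|\le t$, and (B.3) bounds the residual by
$$Ca_{k+1}^{\,c}\,a_k^{-4-\lambda}\le C\exp\{-(cA-5)\lambda(A\lambda)^k\}\le Ce^{-\lambda}.\qquad∎$$

## Appendix C: Additional Results

We make Remark 3 precise by adapting the argument of Sauer, Yorke and Casdagli (1991). Let $s(h)$ be the sum of the doses in $h$. For a matrix $\Gamma\in\mathbb R^{(n-1)\times r}$ with rows $\gamma_j^\top$, define the stable response
$$g_\Gamma(h,\alpha)=g(h,\alpha)+\sum_{j=1}^{n-1}s(h)^j\,\gamma_j^\top\alpha.$$

**Theorem C.1.** Let $g$ be as in Remark 3 and $n\ge2r+2$. For Lebesgue-almost every $\Gamma$, almost every spell is revealing for $g_\Gamma$.

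*Proof.* Fix a spell $z$ with positive doses. The numbers $s(z^t)$ are distinct and positive, so the matrix $W=(s(z^t)^j)_{t,j\le n-1}$ is invertible. The vector of the first $n-1$ effects is $g_z(\alpha)+\Lambda\alpha$, where $g_z$ is Lipschitz and $\Lambda=W\Gamma$.

Restrict $\Lambda$ to a bounded set and fix $\delta>0$. Cover the pairs $(\alpha,\alpha')$ with $\|\alpha-\alpha'\|\ge\delta$ by $O(\eta^{-2r})$ balls of radius $\eta$ centered at such pairs. If some pair in a ball has equal effect vectors, then at the center of that ball
$$\|g_z(\alpha)-g_z(\alpha')+\Lambda(\alpha-\alpha')\|\le C\eta.$$
The matrices $\Lambda$ satisfying this have measure $O(\eta^{n-1})$. Since $n-1>2r$, the total measure tends to zero as $\eta\to0$.

Taking countable unions over $\delta$ and over bounded sets shows that the effect vector is injective in $\alpha$ for almost every $\Gamma$. Fubini's theorem in $(z,\Gamma)$ completes the proof. ∎
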